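\documentclass[a4paper]{article}
\usepackage[a4paper]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{float}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\opt}{opt}

\begin{document}
\title{A Short Proof for Composable $k$-Center Coresets\\ in Doubling Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the $k$-center problem, a finite set $P$ in a metric space must be covered by $k$ balls of the smallest possible common radius, centered at points of $P$. The space has doubling dimension $b$ if $2^b$ balls of half the radius suffice to cover any ball.

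When $P$ is spread over $L$ machines, a \textit{composable coreset} lets each machine keep a few of its points, without consulting the others, so that the kept points contain a good solution for $P$. Aghamolaei and Ghodsi showed that doubling metrics admit a $(1+\epsilon)$-approximation composable coreset of size $O(kL)$, and hence a $(2+\epsilon)$-approximation in MapReduce. Ceccarello, Pietracaprina and Pucci obtained the same result with a shorter proof.

Both proofs estimate a radius on each machine and compare it with the global optimum. We show that this step can be dropped. One cover of $P$ by sets of small diameter serves all machines, and the theorem follows by applying a three-line lemma twice. The coreset has at most $(4/\epsilon)^b kL$ points.
\end{abstract}

\section{Introduction}
A coreset is a small part of the input on which a problem can be solved with little loss. Composable coresets \cite{composable} are built separately on pieces of the input and then united, so they need only one round of communication in MapReduce.

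\begin{definition}[Composable Coreset for $k$-Center]\label{def:coreset}
Let $P=\cup_{i=1}^L S_i$. For $A\subseteq P$, let $f(A)$ be the least radius with which at most $k$ centers taken from $A$ cover $P$. A rule that selects $C_i\subseteq S_i$ by looking only at $S_i$ is an $\alpha$-approximation composable coreset if, for all $S_1,\ldots,S_L$,
\[
f(P)\leq f(\cup_i C_i)\leq \alpha f(P).
\]
\end{definition}

\textit{Metric $k$-center} has $2$-approximations by Gonzalez's greedy algorithm \cite{gonzalez} and by parametric pruning \cite{hs}. Running the greedy algorithm on each machine, and again on the union of the outputs, gives a $4$-approximation \cite{malkomes}.

In doubling metrics, keeping more than $k$ points per machine improves this factor. The main theorem of Aghamolaei and Ghodsi \cite[Theorems 3--5]{ag} gives a $(1+\epsilon)$-approximation composable coreset of size $(8/\epsilon)^{2b}kL$, and a $(2+\epsilon)$-approximation in MapReduce. The simplest complete proof that we know of is due to Ceccarello, Pietracaprina and Pucci \cite[Lemmas 1--3 and Theorem 1]{cpp}. They continue the greedy algorithm until its radius is an $\epsilon/2$ fraction of its value after $k$ steps.

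Ceccarello et al.\ \cite[Lemma 5]{cppu} had earlier run the greedy algorithm for a fixed, larger number of steps to build coresets for diversity maximization. Ding, Yu and Wang \cite[Section 3]{dyw} analyze a randomized greedy algorithm for $k$-center with outliers by subdividing the optimal clusters, and remark that their coreset is composable. De Berg, Biabani and Monemizadeh \cite{bbm} treat outliers deterministically. The last step of \cite{cpp}, which runs the greedy algorithm on a cover of the input, is also studied by Wilson \cite{wilson}.

\subsection*{Warm-Up}
Deleting points can increase the optimal radius. For $k=1$, the set $\{0,1,2\}$ on the line has radius $1$, while its subset $\{0,2\}$ has radius $2$. A proof that works with the radii of the sets $S_i$ therefore has to relate them to the radius of $P$.

Covers by sets of small \textit{diameter} have no centers to lose. A cover of $P$ is also a cover of every $S_i$, and of every union of coresets. We work only with such covers.

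\subsection*{Contributions}
We prove the theorem of \cite{ag} without defining any local radius (Theorem~\ref{thm:main}). The whole proof consists of Lemma~\ref{lem:greedy} and the proof of that theorem, and it uses no outside result. Table~\ref{table:proofs} compares it with earlier proofs.

The ingredients are known. Lemma~\ref{lem:greedy} is Gonzalez's packing argument \cite{gonzalez}, the fixed number of greedy steps is from \cite{cppu}, and the subdivision of the optimal clusters appears in \cite{dyw}. Our contribution is to show that these alone give the whole theorem, once the packing argument is stated for diameters.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|}
\hline
Reference & Steps avoided in Theorem~\ref{thm:main} & Points per set\\
\hline
\cite{ag} & local radius, disk graphs, moving centers & $(8/\epsilon)^{2b}k$\\
\cite{cpp} & local radius, stopping rule, stopping-time bound & $(4/\epsilon)^{b}k$\\
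\cite{dyw} & sampling, martingale concentration & $O((2/\epsilon)^{b}k)$\\
\cite{bbm} & local radius from a $3$-approximation, size lemma & $(12/\epsilon)^{b}k$\\
\hline
Theorem~\ref{thm:main} & & $(2/\epsilon)^{b}k$\\
\hline
\end{tabular}
\caption{Coresets for $k$-center in doubling dimension $b$. Sizes are for $1/\epsilon$ a power of two. The results of \cite{dyw,bbm} also handle outliers, and the terms counting outliers are omitted.}
\label{table:proofs}
\end{table}

Like \cite[Theorem 3]{ag}, our algorithm uses a bound on the dimension to set the size of the coreset. The MapReduce algorithms of \cite{ag,cpp} need no such bound. Section~\ref{sec:unknown} recovers this property from the same lemma.

\section{Preliminaries}
We fix the notation and recall the one algorithm that we need.

\subsection{Definitions}
All points lie in a metric space with distance $d$. Balls are closed. Input sets and sets of centers are finite and nonempty.

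\begin{definition}[Doubling Constant]
An integer $D=2^b\geq 2$ is a doubling constant of the space if, for every $R\geq 0$, each ball of radius $R$ lies in a union of $D$ balls of radius $R/2$.
\end{definition}

\begin{definition}[Cost and Optimal Radius]
For point sets $A$ and $Q$, let
\[
\cost(A,Q)=\max_{a\in A}\min_{q\in Q}d(a,q),
\qquad
\opt(A)=\min_{Q\subseteq A,\ |Q|\leq k}\cost(A,Q).
\]
\end{definition}

Going from a point of $A$ to its nearest point in $B$, and from there to the nearest point in $Q$, shows that
\begin{equation}\label{eq:triangle}
\cost(A,Q)\leq \cost(A,B)+\cost(B,Q).
\end{equation}

Throughout, $S_1,\ldots,S_L$ are arbitrary and may overlap. We write $P=\cup_i S_i$, $n=\sum_i|S_i|$ and $r=\opt(P)=f(P)$. We assume $0<\epsilon\leq 1$, since the case $\epsilon=1$ also serves for larger values.

\subsection{The Greedy Algorithm for Metric $k$-Center}
Algorithm~\ref{alg:greedy} takes $O(t|S|)$ time if each point stores its distance to the points chosen so far. Ties are broken arbitrarily.

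\begin{algorithm}[H]
\caption{Greedy Selection \cite{gonzalez}}
\label{alg:greedy}
\begin{algorithmic}[1]
\Require{A point set $S$, an integer $t\geq 1$}
\Ensure{A subset $G_t(S)\subseteq S$ with at most $t$ points}
\State{Let $G$ consist of any one point of $S$.}
\While{$|G|<t$ and $G\neq S$}
\State{Add to $G$ a point of $S$ farthest from $G$.}
\EndWhile
\State{\Return $G$}
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:greedy}
In any metric space, if $S$ lies in a union of $t$ sets of diameter at most $\delta$, then $\cost(S,G_t(S))\leq\delta$.
\end{lemma}
\begin{proof}
Suppose that $p\in S$ is farther than $\delta$ from $G_t(S)$. Then $t$ points were chosen, and since $p$ was always a candidate, each was farther than $\delta$ from those before it. Together with $p$, they form $t+1$ points no two of which lie in the same one of the $t$ sets, a contradiction.
\end{proof}

\section{A Composable Coreset from a Single Cover}
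\subsection{Algorithm}
Every machine makes the same number of greedy steps, unless it runs out of points.

\begin{algorithm}[H]
\caption{$k$-Center in MapReduce}
\label{alg:main}
\begin{algorithmic}[1]
\Require{Point sets $S_1,\ldots,S_L$, parameters $k,\epsilon,D$}
\Ensure{A coreset $C$ and a set $T$ of at most $k$ centers}
\State{$j\gets\lceil\log_2(2/\epsilon)\rceil$, \ $t\gets kD^j$}
\State{Machine $i$ computes $C_i=G_t(S_i)$.}
\State{One machine collects $C=\cup_i C_i$ and computes $T=G_k(C)$.}
\State{\Return $C$ and $T$}
\end{algorithmic}
\end{algorithm}

The algorithm communicates once, sending at most $tL$ points. Its total running time is $O(tn)$, which is $O(kn)$ for fixed $\epsilon$ and $D$. If $t\leq n$ and the input is split evenly among $\lceil\sqrt{n/t}\,\rceil$ machines, each machine stores $O(\sqrt{nt})$ points.

\subsection{Analysis}
\begin{theorem}\label{thm:main}
In a metric space with doubling constant $D=2^b$, Algorithm~\ref{alg:main} computes a $(1+\epsilon)$-approximation composable coreset $C$ of size at most $(4/\epsilon)^b kL$, and a $(2+\epsilon)$-approximation $T$ for $k$-center. More precisely:
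\begin{itemize}
\item[(a)] $\cost(P,Q)\leq\cost(C,Q)+\epsilon r$ for every set of centers $Q$;
\item[(b)] $r\leq f(C)\leq(1+\epsilon)r$ and $(1-\epsilon)r\leq\opt(C)\leq(1+\epsilon)r$;
\item[(c)] $\cost(P,T)\leq(2+\epsilon)r$.
\end{itemize}
\end{theorem}
\begin{proof}
Since $2^j\leq 4/\epsilon$, we have $|C|\leq tL\leq(4/\epsilon)^b kL$.

Let $O$ be an optimal set of centers for $P$. Applying the doubling property $j$ times to the balls of radius $r$ around $O$ covers $P$ by $kD^j=t$ balls of diameter at most $2r/2^j\leq\epsilon r$. These balls cover every $S_i$, so Lemma~\ref{lem:greedy} gives $\cost(S_i,C_i)\leq\epsilon r$ for all $i$. Hence
\begin{equation}\label{eq:cover}
\cost(P,C)\leq\epsilon r.
\end{equation}

(a) Combine \eqref{eq:triangle} and \eqref{eq:cover}.

(b) By \eqref{eq:cover}, replacing each point of $O$ by its nearest point in $C$ moves it by at most $\epsilon r$. So $\opt(C)\leq f(C)\leq r+\epsilon r$. Taking $Q$ optimal for $C$ in (a) gives $r\leq f(C)\leq\opt(C)+\epsilon r$.

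(c) The balls of radius $r$ around $O$ cover $C$ and have diameter at most $2r$. So Lemma~\ref{lem:greedy} gives $\cost(C,T)\leq 2r$, and (a) finishes the proof.
\end{proof}

\subsection{Other Approximation Factors}
Any $\alpha$-approximation algorithm can be run on $C$ in the last step. By (a) and (b), its centers cover $P$ with radius at most $(\alpha+(\alpha+1)\epsilon)r$. Using $\epsilon/(\alpha+1)$ in place of $\epsilon$ gives the factor $\alpha+\epsilon$. For fixed $k$, trying all subsets of $C$ with at most $k$ points takes polynomial time and has $\alpha=1$. This gives a $(1+\epsilon)$-approximation, as in \cite[Theorem 7]{ag}.

Part (b) measures the coreset in two ways: $f(C)$ asks its centers to cover $P$, and $\opt(C)$ asks them to cover only $C$. For the second measure, the lower bound $(1-\epsilon)r$ cannot be raised to $r$ by any small composable coreset. This is why Definition~\ref{def:coreset} uses $f$.

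\begin{example}
Let $k=1$, and let $S_1$ be any finite subset of a quarter of the unit circle centered at the origin of the plane. Suppose that a rule always achieves $\opt(C)\geq\opt(P)$, and that it drops a point $p\in S_1$. It must keep both points of $S_2=\{-p,-2p\}$, since $S_2$ could be the whole input. Now $\opt(S_1\cup S_2)=2$, but the center $-p$ covers all kept points with radius less than $2$, a contradiction. So such a rule keeps all of $S_1$.
\end{example}

\subsection{Unknown Doubling Dimension}\label{sec:unknown}
When $D$ is not given, we follow \cite{ag,cpp} and let each machine choose its own scale. Machine $i$ computes $r_i=\cost(S_i,G_k(S_i))$. It starts $C_i$ with any point of $S_i$, and while some point of $S_i$ is farther than $\epsilon r_i/2$ from $C_i$, it adds such a point. This takes $O((k+|C_i|)|S_i|)$ time.

Adding points in arbitrary order is pruning in the style of \cite{ag}, and adding the farthest one is the rule of \cite{cpp}. The proof below is a condensed form of the one in \cite{cpp}.

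\begin{theorem}\label{thm:unknown}
With these sets $C_i$, statements (a)--(c) hold in every metric space. If the space has doubling constant $D=2^b$, then $|C|\leq(8/\epsilon)^b kL$.
\end{theorem}
\begin{proof}
The optimal balls of $P$ cover $S_i$, so $r_i\leq 2r$ by Lemma~\ref{lem:greedy}. This gives \eqref{eq:cover}, from which (a)--(c) were derived without the doubling property. For the size, $S_i$ lies in $k$ balls of radius $r_i$, hence in $kD^{j+1}\leq(8/\epsilon)^b k$ balls of diameter at most $\epsilon r_i/2$. Each of them contains at most one point of $C_i$.
\end{proof}

Since $8/\epsilon\leq(4/\epsilon)^2$, both theorems also meet the bound $(4/\epsilon)^{2b}k$ stated in \cite[Theorem 3]{ag} for a single set.

\section{A Comparison of the Proofs}
The proof in \cite{ag} moves the centers back into the point set each time it halves the radius, at the price of a factor $D^2$ in their number. The balls in our proof are only counted, so their centers need not be input points, and each halving costs a factor $D$.

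The proof in \cite{cpp} bounds each local radius by a packing argument, and deduces \eqref{eq:cover} from the stopping rule. It then subdivides the local clusters and gives a second packing argument to bound the stopping time. In Theorem~\ref{thm:main}, the size is fixed by the algorithm and \eqref{eq:cover} is a single application of Lemma~\ref{lem:greedy}. No local clustering is examined. Composability needs no argument of its own, because the proof is the same for every $L$.

The saving is clearest when radii are harder to estimate, as with outliers or repeated merging. The proof stays the same in these settings.

\begin{theorem}\label{thm:tree}
Let $t$ be as in Algorithm~\ref{alg:main}, and suppose that all but $z$ points of $P$ lie in $k$ balls of radius $R$. Unite $S_1,\ldots,S_L$ along any rooted tree, and at some nodes replace the current set $S$ by $G_{t+z}(S)$. If each path from a leaf to the root has at most $h$ replacements, the set $C$ at the root satisfies $\cost(P,C)\leq h\epsilon R$.
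\end{theorem}
\begin{proof}
Subdivide the $k$ balls as before and add $z$ singletons. This covers $P$, and so every set in the tree, by $t+z$ sets of diameter at most $\epsilon R$. Follow a point from its leaf to the root, moving to the nearest kept point at each replacement. By Lemma~\ref{lem:greedy}, each move has length at most $\epsilon R$.
\end{proof}

For $L=h=1$ and the least possible $R$, this is the covering property of the mini-ball coverings of \cite{bbm}, with at most $(4/\epsilon)^b k+z$ points. Their construction first runs a $3$-approximation algorithm for $k$-center with outliers to estimate $R$.

\section{Conclusions}
The $(1+\epsilon)$-approximation composable coreset and the $(2+\epsilon)$-approximation in MapReduce both follow from Gonzalez's argument. Applied to the subdivided optimal balls, it shows that the coreset is close to every input point. Applied to the optimal balls themselves, it bounds the radius of the final centers. A local radius enters only when the algorithm must work without a bound on the dimension.

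\end{document}
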